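# Spectral Compression Error and the Best-Response Cost of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition of a payoff matrix can destroy its equilibrium set. We show that the truncation error nevertheless governs the worst-case number of best responses needed to solve the original game. We study population methods, which, like double oracle, request exact best responses only to mixtures of strategies already found.

Suppose payoffs lie in $[-1,1]$ and the best rank-$k$ approximation has spectral error $\sigma$. A deterministic population method that never sees this approximation reaches exploitability $\epsilon$ in $\widetilde O((k+1)(1+\sigma^2/\epsilon^2))$ rounds, whatever the size of the game. For $\sigma\le1$, this is optimal among population methods up to logarithmic factors.

More generally, for games with singular values at most $s_1\ge s_2\ge\cdots$, the optimal round count is $Q=\min_j j(1+s_j^2/\epsilon^2)$, up to factors $Q^{o(1)}\log^2(1/\epsilon)$, when $Q$ is at most polynomial in $1/\epsilon$. Entrywise error behaves differently. Up to logarithmic factors, the worst-case count passes from nearly linear to superpolynomial in $k$ at error $\epsilon/\sqrt k$.

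## 1 Introduction

Double oracle and policy-space response oracles (PSRO) solve a large game by repeatedly adding best responses to a small population (McMahan et al., 2003; Lanctot et al., 2017). One best response may require a full training run, so the number of rounds is a central cost. It is natural to hope that this number is small when the payoff matrix is close to low rank.

Anonymous (2026) examined the direct use of that hope, which is to solve a truncated matrix. They showed that an arbitrarily small spectral error can move the equilibrium set by a constant. Best responses in the original game repair the output, but their general bound on the repair is the total number of actions, and their experiments found no speedup. This leaves open what compressibility is worth to a solver that must be correct on the original game.

We answer this question in terms of rounds. The difficulty is the residual. It can have full rank and be much larger than the target accuracy, so it can decide which strategy the oracle returns. A residual with bounded spectral norm, however, gives a large advantage to only a few strategies against any fixed mixture. Our method handles those strategies one at a time and handles the low-rank part with a determinant potential.

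The paper makes three contributions.

- **A solver for full-rank, compressible games.** Rank $k$ and spectral error $\sigma$ give $\widetilde O((k+1)(1+\sigma^2/\epsilon^2))$ rounds with exact best responses. No factorization, margin, incoherence or tie-breaking assumption is needed (Theorem 4.1).
- **Nearly matching lower bounds.** A recursive construction shows that population methods cannot avoid the quadratic price for $\sigma\le1$. It also treats general singular value envelopes, under a mild size restriction (Theorems 4.2 and 4.3).
- **A threshold for entrywise error.** An entrywise residual slightly below $\epsilon/\sqrt k$ is harmless. One slightly above can force superpolynomially many rounds on every population method (Theorem 4.5).

## 2 Related Work

Zhang & Sandholm (2024) proved exponential lower bounds for double oracle, using among others games in which the bigger number wins. Li & Huang (2026) noted that these games defeat every meta-solver. They asked which structured families admit round bounds polylogarithmic in the number of strategies. For general $n\times n$ games with best-response oracles, the complexity is about $\sqrt n$ (Hazan & Koren, 2016). Assos et al. (2023) give bounds independent of $n$ but exponential in a dimension parameter.

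The closest published upper bound is that of Cox et al. (2017), who solve low-rank matrix games by cutting planes. They use an exact factorization and oracles that optimize arbitrary linear forms over the factors. We allow full rank, have no factorization, and query only probability mixtures of discovered strategies. Karmarkar et al. (2025) alternate optimization steps with updates of a low-rank model, and we borrow that pattern. Their oracle returns a whole matrix-vector product.

Several other ingredients are classical. Our potential modifies the determinant maximization of Lewis (1978) and is used in the spirit of Vaidya (1996). Adding mass without raising unnormalized exploitability follows the analysis of continuous fictitious play (Harris, 1998). Counting model updates by a triangular determinant follows work on greedy approximation (DeVore et al., 2013). The entrywise lower bound uses the standard low-rank approximation of the greater-than matrix (see Alon et al., 2013). A similar $\sqrt k$ amplification occurs in misspecified linear bandits (Lattimore et al., 2020).

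## 3 Problem Setup

The row player maximizes $x^\top My$, where $M\in[-1,1]^{m\times n}$. The exploitability of a pair of mixed strategies is

$$\mathrm{Gap}_M(x,y)=\max_i(My)_i-\min_j(x^\top M)_j .$$

Throughout, $0<\epsilon\le1/2$, $\log$ has base two, and $c,C$ are positive absolute constants. Unmarked norms are Euclidean or spectral. Singular values $\sigma_j(M)$ are extended by zeros, so the best rank-$k$ approximation has spectral error $\sigma_{k+1}(M)$.

**Population methods.** A game comes with one initial row and one initial column, which start the two populations. In each *round* the method chooses mixtures $x,y$ on its populations. An oracle returns an exact pure best response to each, with arbitrary tie-breaking, and these join the populations. The method can read payoffs between population members, so a round also evaluates $\mathrm{Gap}_M(x,y)$. The output must be supported on the populations. We count rounds and allow exact computation between them.

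This model includes double oracle, fictitious play, and PSRO with exact oracles and any meta-solver. It excludes methods that alter the oracle or recombine policies at information sets.

**The spectral index.** For a nonincreasing nonnegative sequence $s$, put

$$Q_\epsilon(s)=\min_{j\ge1}\;j\left(1+s_j^2/\epsilon^2\right).$$

We write $Q_\epsilon(M)$ when $s_j=\sigma_j(M)$.

## 4 Theory

**Spectral Error Controls the Round Count.** The first result allows the residual to be far larger than the target accuracy.

**Theorem 4.1 (Upper bound).** *Let $k\ge0$ be an integer, $\sigma\ge0$, and $Q=(k+1)(1+\sigma^2/\epsilon^2)$. There are $N=O(Q\log^2(Q/\epsilon))$ and a deterministic population method, depending only on $k,\sigma,\epsilon$, that reaches gap at most $\epsilon$ within $N$ rounds whenever $\sigma_{k+1}(M)\le\sigma$. It suffices that this inequality hold for all submatrices with at most $N$ rows and $N$ columns.*

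*A deterministic population method given only $\epsilon$ reaches and certifies gap at most $\epsilon$ on every game in $O(Q_\epsilon(M)\log^3(Q_\epsilon(M)/\epsilon))$ rounds.*

**The Quadratic Price Is Necessary.** Our lower bounds hold for every tie-breaking rule and every population method, even a randomized one that knows $M$.

**Theorem 4.2 (Lower bound).** *For every $k\ge0$ and $0\le\sigma\le1$, there is a game with $\sigma_{k+1}(M)\le\sigma$ on which reaching gap at most $\epsilon$ takes at least*

$$\frac{c\,(k+1)(1+\sigma^2/\epsilon^2)}{\log^{10}(2+\sigma/\epsilon)}-1$$

*rounds.*

Knowing a bound on every singular value gives almost no advantage over using the best single truncation point.

**Theorem 4.3 (General envelopes).** *Let $s$ be nonincreasing and nonnegative, and let $Q=Q_\epsilon(s)$ satisfy $\log Q\le\frac1{64}\log^2(1/\epsilon)$. The optimal worst-case round count $T$ of population methods, over games with $\sigma_j(M)\le s_j$ for all $j$, satisfies*

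$$Q\,2^{-C\sqrt{\log Q}}-1\;\le\;T\;\le\;CQ\log^2(Q/\epsilon).$$

For example, fix $\alpha>0$ and take $s_j=j^{-\alpha}$. As $\epsilon\to0$,

$$T=\epsilon^{-\min\{1/\alpha,\,2\}+o(1)}.$$

Spectral decay thus improves the exponent exactly when $\alpha>1/2$.

Both lower bounds use games that release one strategy at a time. Call a skew-symmetric $L\times L$ matrix $G$ a *$\gamma$-ladder* if, for each $0\le t<L$ and each $z\ge0$ supported on the first $t$ strategies,

$$\max_{b\le t+1}(Gz)_b=\max_b(Gz)_b\ge\gamma\|z\|_1 .$$

The bigger-number game $G_{ij}=\operatorname{sign}(i-j)$ is a $1$-ladder, but its norm is of order $L$. Iterating the next lemma brings the norm close to $\gamma\sqrt L$.

**Lemma 4.4 (Ladder composition).** *Let $G$ be a $\gamma$-ladder of size $L$, and let $a\ge1$ be an integer. There is a $(\gamma/32)$-ladder of size $a(L+2)$ of the form $I_a\otimes(0_{2\times2}\oplus G)+Z$. The matrix $Z$ vanishes on the diagonal copies of $G$, and*

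$$\operatorname{rank}Z\le3a,\qquad \|Z\|\le5a\gamma\sqrt{L+2},\qquad \|Z\|_{\max}\le2a\gamma .$$

Each copy of $G$ becomes one move of a rock-paper-scissors game. This forces a good mixture to put a constant share of its weight on one hub strategy per copy. Later copies then need to beat only the earlier hubs, which costs little norm.

**Entrywise Error Has a Threshold.** An equilibrium of $\widehat M$ has gap at most $2\|M-\widehat M\|_{\max}$ in $M$. So entrywise error $\epsilon/2$ suffices when $\widehat M$ and all its strategies are available. It does not suffice when strategies must be discovered.

**Theorem 4.5 (Entrywise threshold).** *For $k\ge1$, let $\eta_k(M)=\min\{\|M-\widehat M\|_{\max}:\operatorname{rank}\widehat M\le k\}$.*

*(i) If $\eta_k(M)\le c\epsilon/(\sqrt k\log^2(k/\epsilon))$, a population method reaches gap at most $\epsilon$ in $O(k\log^2(k/\epsilon))$ rounds.*

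*(ii) For every integer $h\ge1$, some game with $\eta_k(M)\le C\epsilon h^{3/2}/\sqrt k$ requires at least $2^h-1$ rounds of every population method.*

Taking $h=\lceil\log^2k\rceil$ gives the superpolynomial side. Appendix A contains all proofs.

## 5 Method

**Symmetrization.** Following Gale et al. (1950), let $M'_{ij}=(M_{ij}+2)/3$ and

$$W=\begin{bmatrix}0&M'&-\mathbf 1\\-M'^\top&0&\mathbf 1\\\mathbf 1^\top&-\mathbf 1^\top&0\end{bmatrix},\qquad g(z)=\max_b(Wz)_b .$$

We keep a set $S$ of discovered strategies of $W$ and write $W_S=W[S,S]$. Vectors on $S$ are extended by zeros. A *query* at $z\ge0$ supported on $S$ returns a maximizer $b$ of $(Wz)_b$ and adds it to $S$.

**Lemma 5.1 (Reduction).** *One round simulates a query. Any nonzero $z\ge0$ supported on $S$ with $g(z)\le\epsilon\|z\|_1/100$ yields a pair on the populations with gap at most $\epsilon$.*

The aim is therefore to increase the mass $\|z\|_1$ while $g(z)$ grows slowly. The parameters are $\tau\in(0,1)$, a batch size $R\ge1$, and a number of phases $P\ge1$. Put

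$$\rho=\tau\sqrt R,\qquad N=5PR,\qquad \Lambda=\log(2N/\tau).$$

**Tests.** We keep a matrix $F$ with $D$ rows, called *tests*. Each has the form $r^\top W$, where $r$ is a unit vector supported on $S$. Thus $Fe_b$ is known for every $b\in S$. We maintain the invariant

$$\|W_Sq\|\le\rho\|q\|\quad\text{for all }q\in\mathbb R^S\text{ with }Fq=0. \tag{1}$$

If a unit vector $q$ violates (1), we *add a test*: append $r^\top W$ with $r=W_Sq/\|W_Sq\|$, and increase each $z_s$ by $\tau|q_s|/N$. Since $Fq=0$ and $r^\top Wq>\rho$, the column restriction $F_S$ keeps full row rank.

**The Potential.** Let $U$ range over matrices with one column $u_s\in\mathbb R^D$ per strategy, and define

$$\Phi(z)=\|z\|_1+\max_{U:\ \|u_s\|\le z_s\ \forall s}\left\{\ln|\det(FU^\top)|-\frac R2\|U\|_F^2\right\}.$$

An empty determinant equals one. Initially $\Phi=0$, and Lemma 5.2 shows that it stays finite. Fix a maximizer $U$ and define *features* $f_b=(FU^\top)^{-1}Fe_b$.

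The gradient of the log determinant with respect to $u_s$ is $f_s$. For $z_s>0$, first-order optimality therefore gives $f_s=c_su_s$ with $c_s\ge R$. Since $\sum_s f_su_s^\top=I$,

$$\sum_{s:z_s>0}c_su_su_s^\top=I,\qquad \|U\|\le R^{-1/2}. \tag{2}$$

The signed move $U^\top v$ has feature vector $v$, and $z+U^\top v\ge0$ whenever $\|v\|\le1$. Define a linear function and a closed convex cone by

$$\ell(v)=\sum_{s:z_s>0}\left(1+\frac{(c_s-R)\|u_s\|^2}{z_s}\right)\langle u_s,v\rangle,\qquad \mathcal K=\{v:\ell(v)\ge\|v\|/2\}.$$

Call $(p,v)$ *admissible* if $p\in\mathbb R^S_{\ge0}$, $v\in\mathcal K$, and $\|p\|_1+\ell(v)=1/20$. This implies $\|p\|_1+\|v\|\le1/10$.

**Lemma 5.2 (Changes in potential).**

*(i) Advance. If $(p,v)$ is admissible, then $\Phi(z+p+U^\top v)\ge\Phi(z)+1/80$.*

*(ii) Exchange. Let $B$ consist of $R$ strategies with $z_b=0$ and $f_b\notin\mathcal K$. Set*

$$p=\sum_{b\in B}\frac{e_b}{20R(1+\|f_b\|)},\qquad v=-\sum_{b\in B}p_bf_b,\qquad d_B=p+U^\top v .$$

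*Then $z+d_B\ge0$, $Fd_B=0$, $\|d_B\|\le1/(10\sqrt R)$, and $\Phi(z+d_B)\ge\Phi(z)+1/80$.*

*(iii) Test. Adding a test lowers $\Phi$ by at most $2\Lambda$ and raises $g(z)$ by at most $\tau$.*

**Virtual Strategies.** Let $S_0$ be the discovered set at the start of a phase. Let $Vv$ be the shortest vector on $S_0$ with $FVv=FU^\top v$. It is the orthogonal projection of $U^\top v$ onto the row space of $F_{S_0}$, so

$$\|Vv\|\le\|v\|/\sqrt R,\qquad \|U^\top v-Vv\|\le\|v\|/\sqrt R. \tag{3}$$

The vectors in $V\mathcal K$ stand in for undiscovered strategies. Call an admissible pair *safe* if $\tilde d=p+Vv$ satisfies

$$(W\tilde d)_b\le0\quad(b\in S),\qquad (Vv')^\top W\tilde d\le0\quad(v'\in\mathcal K). \tag{4}$$

A safe pair always exists. Admissible pairs form a nonempty compact convex set, on which $(p'+Vv')^\top W(p+Vv)$ is a skew-symmetric bilinear payoff. By the minimax theorem, some pair concedes at most zero to every admissible pair. Testing against multiples of $(e_b,0)$ and $(0,v')$ gives (4).

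**Algorithm 1: Batched population solving**

Start with one strategy in $S$, no tests, $z=0$, and $\theta=0$. Run the following phase $P$ times.

1. Compute $U,\ell,\mathcal K,V$ and hold them fixed for this phase. Set $z'=z$ and $j=0$.
2. Repeat until $j=R$ or $3R$ proposals have been rejected:
   - Choose a safe pair for the current $S$, put $d=p+U^\top v$, and query $z'+d/R$.
   - If $g(z'+d/R)\le\theta+\tau+\tau(j+1)/R$, set $z'\leftarrow z'+d/R$ and $j\leftarrow j+1$. Otherwise reject the proposal.
3. If $j=R$, set $z\leftarrow z'$.
4. Otherwise, if a set $B$ of $R$ responses to rejected proposals has all its features outside $\mathcal K$, query $z+d_B$ and then set $z\leftarrow z+d_B$.
5. Set $\theta\leftarrow\theta+2\tau$.

*Interrupt.* If any query makes (1) false, end the phase immediately and discard its pending move. Add tests until (1) holds, raising $\theta$ by $\tau$ for each.

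**Lemma 5.3 (Every phase makes progress).** *All queries are nonnegative, and $g(z)\le\theta$ between phases. Each phase either adds a test, or raises $\Phi$ by at least $1/80$, or leaves $\Phi$ unchanged and at least doubles $\det(F_SF_S^\top)$.*

**Proposition 5.4 (Convergence).** *Let $\kappa\ge1$ be an integer. Suppose $\sigma_{\kappa+1}(W_S)\le\rho/2$ whenever $|S|\le N$, and $P\ge640\kappa\Lambda^2$. Algorithm 1 makes at most $4PR$ queries and ends with $z\ne0$ and $g(z)\le480\tau\|z\|_1$.*

## A Proofs

### A.1 Proof of Lemma 5.1

Write $z=(x,y,t)$. Then

$$Wz=\big(M'y-t\mathbf 1,\ \ t\mathbf 1-M'^\top x,\ \ \|x\|_1-\|y\|_1\big).$$

Best responses to the normalized $y$ and $x$ maximize the first two blocks. If $y$ or $x$ is zero, the corresponding block is constant and the initial strategy maximizes it. Comparing the three blocks answers the query.

Now normalize $\|z\|_1=1$ and suppose $g(z)\le\delta=\epsilon/100$. The entries of $M'$ lie in $[1/3,1]$, so

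$$\|y\|_1\le3(t+\delta),\qquad t-\delta\le\|x\|_1\le\|y\|_1+\delta .$$

Hence $1\le7t+7\delta$, which gives $t>\delta$ and $\|y\|_1\ge1/7-3\delta\ge1/8$. The normalized pair has gap in $M'$ at most

$$\frac{t+\delta}{\|y\|_1}-\frac{t-\delta}{\|x\|_1}
=\frac{2\delta}{\|y\|_1}+\frac{t-\delta}{\|x\|_1}\cdot\frac{\|x\|_1-\|y\|_1}{\|y\|_1}\le24\delta .$$

Its gap in $M$ is at most $72\delta\le\epsilon$. ∎

### A.2 Proof of Lemma 5.2

We treat (i) and (ii) together, with $B=\emptyset$ in (i). In both cases $\|v\|\le1/10$. For $z_s>0$, put $t_s=\langle u_s,v\rangle/z_s$, so $|t_s|\le1/10$.

Replace these columns $u_s$ by $(1+t_s)u_s$, and give each $b\in B$ the column $p_bf_b/\|f_b\|$. Here $f_b\ne0$ because $0\in\mathcal K$. The resulting matrix $U'$ is feasible for $z+p+U^\top v$. Moreover $(FU^\top)^{-1}FU'^\top=I+X+Y$, where

$$X=\sum_st_sc_su_su_s^\top,\qquad Y=\sum_{b\in B}p_b\frac{f_bf_b^\top}{\|f_b\|}.$$

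Using $2t_st_{s'}\le t_s^2+t_{s'}^2$, identity (2), and $\|u_s\|\le z_s$, we obtain

$$\|X\|_F^2=\sum_{s,s'}t_st_{s'}c_sc_{s'}\langle u_s,u_{s'}\rangle^2
\le\sum_st_s^2c_s\|u_s\|^2\le\sum_sc_s\langle u_s,v\rangle^2=\|v\|^2. \tag{5}$$

Also $\|Y\|_F\le\operatorname{tr}Y=\sum_{b\in B}p_b\|f_b\|\le1/20$. The symmetric matrix $X+Y$ thus has norm below $1/2$, and

$$\ln\det(I+X+Y)\ge\operatorname{tr}X+\operatorname{tr}Y-(\|v\|+\operatorname{tr}Y)^2 .$$

By (5) and $c_s\ge R$, the penalty rises by at most

$$R\sum_st_s\|u_s\|^2+\tfrac12\|v\|^2+\tfrac R2\sum_{b\in B}p_b^2.$$

The mass rises by $\|p\|_1+\sum_s\langle u_s,v\rangle$. The terms linear in $v$ sum to $\ell(v)$, so $\Phi$ rises by at least

$$\|p\|_1+\ell(v)+\operatorname{tr}Y-(\|v\|+\operatorname{tr}Y)^2-\tfrac12\|v\|^2-\tfrac R2\sum_{b\in B}p_b^2. \tag{6}$$

In (i), this is at least $1/20-3/200\ge1/80$.

In (ii), we have $\|p\|_1+\operatorname{tr}Y=1/20$, $\|v\|\le\operatorname{tr}Y\le1/20$, and $\|p\|\le1/(20\sqrt R)$. Since $\ell(f_b)<\|f_b\|/2$, we also have $\ell(v)\ge-1/40$. Thus (6) is at least

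$$\tfrac1{20}-\tfrac1{40}-\tfrac1{100}-\tfrac1{800}-\tfrac1{800}=\tfrac1{80}.$$

The identity $Fd_B=0$ follows from the definition of the features, and the norm bound follows from (2).

For (iii), let $\beta=\tau/N$ and append the row $\beta q^\top$ to $U$. This is feasible for the increased weights. Because $Fq=0$, the enlarged matrix $FU^\top$ is block triangular, with new diagonal entry $\beta r^\top Wq>\beta\rho$. The loss in $\Phi$ is at most

$$\ln\frac1{\beta\rho}+\frac{R\beta^2}2\le\ln\frac N{\tau^2}+\frac12\le2\Lambda.$$

A phase makes at most $4R$ queries, so $|S|\le1+4PR\le N$ throughout. Hence $g$ rises by at most $\beta\|q\|_1\le\tau$. ∎

### A.3 Proof of Lemma 5.3

Every point queried in step 2 has the form $z+\bar p+U^\top\bar v$ with $\bar p\ge0$ and $\|\bar v\|\le1/10$. It is therefore nonnegative. An interrupted phase adds a test and preserves $g(z)\le\theta$ by Lemma 5.2(iii). Adding tests terminates because $D\le|S|$.

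Now consider an uninterrupted phase, so that (1) holds throughout it.

*Rejected proposals reveal new strategies.* For every proposal, $d-\tilde d=U^\top v-Vv$ is supported on $S_0$ and lies in $\ker F$. By (1) and (3),

$$|(W(d-\tilde d))_b|\le\tau/10 \tag{7}$$

for every $b$ discovered by the end of the phase. The acceptance rule maintains $g(z')\le\theta+\tau+\tau j/R$. By (4) and (7), a strategy known before a proposal cannot cause its rejection. Each rejection therefore returns a new strategy $b$. Since $(Wz)_b\le\theta$, it satisfies

$$\big(W(z'+d/R-z)\big)_b>\tau. \tag{8}$$

*Advances and exchanges.* If $R$ proposals are accepted, their average pair is admissible. Lemma 5.2(i) applies, and $g(z')\le\theta+2\tau$.

If step 4 makes an exchange, the members of $B$ are new and have zero weight, so Lemma 5.2(ii) applies. Let $b$ be the response to $z+d_B$. Invariant (1) still holds after $b$ is added. Hence

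$$g(z+d_B)=(Wz)_b+(Wd_B)_b\le\theta+\rho\|d_B\|\le\theta+\tau/10.$$

*The remaining case.* Here $z$ and $F$ are unchanged. There are $3R$ distinct responses to rejected proposals, and fewer than $R$ have features outside $\mathcal K$. Call such a response *ordinary* if $f_b\in\mathcal K$ and $\|Vf_b\|^2\le1/R$. We claim that fewer than $R$ are ordinary.

Suppose $B$ is a set of $R$ ordinary responses. The vectors $q_b=e_b-Vf_b$ lie in $\ker F$. The matrix with these columns has norm at most $2$, because the $e_b$ are orthonormal and $\sum_{b\in B}\|Vf_b\|^2\le1$. Every proposal has $\|\tilde d\|\le1/10$. Applying (1) at the end of the phase and using skew-symmetry gives

$$\Big(\sum_{b\in B}(q_b^\top W\tilde d)^2\Big)^{1/2}\le\rho/5. \tag{9}$$

The second condition of (4) gives $(W\tilde d)_b\le q_b^\top W\tilde d$ for every $b\in B$. This holds even for proposals made before $b$ was discovered, since $V$ and $\mathcal K$ are fixed.

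Let $\tilde d_1,\dots,\tilde d_j$, with $j<R$, correspond to all accepted proposals of the phase. In (8), use (7) to replace each $d$ by $\tilde d$, and bound the one rejected proposal by (9). For each $b\in B$ this yields

$$\tau<\frac\tau{10}+\frac\rho{5R}+\frac1R\sum_{i\le j}|q_b^\top W\tilde d_i| .$$

Since $\rho/R\le\tau$, the last term exceeds $7\tau/10$. Take Euclidean norms over $b\in B$ and use the triangle inequality with (9). We get $\frac7{10}\tau\sqrt R<\rho/5$, which contradicts $\rho=\tau\sqrt R$. This proves the claim.

Consequently at least $R$ new strategies satisfy

$$\frac1R<\|Vf_b\|^2=(Fe_b)^\top(F_{S_0}F_{S_0}^\top)^{-1}Fe_b .$$

For positive semidefinite $X$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Adding these columns therefore at least doubles the Gram determinant. ∎

### A.4 Proofs of Proposition 5.4 and Theorem 4.1

Let $S$ and $D$ have their final values, and recall that $\|W_S\|\le|S|\le N$.

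*Few tests.* Let $q_i,r_i$ be the unit vectors used for test $i$. The matrix $(r_i^\top Wq_j)_{i,j}$ vanishes for $i<j$ and has diagonal entries above $\rho$. Its determinant equals

$$\big\langle r_1\wedge\dots\wedge r_D,\ (\wedge^DW_S)(q_1\wedge\dots\wedge q_D)\big\rangle.$$

Both exterior products have norm at most one, so $\rho^D\le\prod_{i\le D}\sigma_i(W_S)$. If $D>\kappa$, this product is at most $N^\kappa(\rho/2)^{D-\kappa}$, whence $2^D\le(2N/\rho)^\kappa$. In either case $D\le\kappa\Lambda$.

*Few doublings.* The determinant $\det(F_SF_S^\top)$ starts at one and does not decrease when a strategy is added. Adding a test multiplies it by the squared distance of the new row from the old row space. This is at least $(r^\top Wq)^2\ge\tau^2$. By Hadamard's inequality the final determinant is at most $N^{2D}$. There are thus at most $2D\Lambda$ doubling phases.

*Large mass.* By Lemma 5.3, at least $P-3D\Lambda$ phases raise $\Phi$ by $1/80$ or more. Tests lower it by at most $2D\Lambda$ in total. Every row of $FU^\top$ has norm at most $N$, so $\Phi(z)\le\|z\|_1+D\Lambda$. Therefore

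$$\|z\|_1\ge\frac{P-3D\Lambda}{80}-3D\Lambda\ge\frac P{80}-4\kappa\Lambda^2\ge\frac P{160}.$$

Also $g(z)\le\theta\le2\tau P+\tau D\le3\tau P$. This proves Proposition 5.4.

*Parameters.* Under the submatrix hypothesis of Theorem 4.1, every $W_S$ with $|S|\le N$ is a matrix of rank at most $2k+4$ plus one of norm at most $\sigma/3$. Take

$$\kappa=2k+4,\qquad \tau=\epsilon/48000,\qquad R=\max\{1,\lceil\sigma^2/\tau^2\rceil\}.$$

Some $P=O(\kappa\log^2(\kappa R/\tau))$ satisfies $P\ge640\kappa\log^2(10PR/\tau)$. Then $N=O(Q\log^2(Q/\epsilon))$, and Proposition 5.4 and Lemma 5.1 give the first assertion.

If only $\epsilon$ is given, run Algorithm 1 afresh for all pairs of powers of two $(P,R)$, in increasing order of $PR$. Whenever a run yields a pair of mixtures, evaluate its gap in one more round and stop if it is at most $\epsilon$. All runs with $PR\le X$ cost $O(X\log(2X))$ rounds together. Some pair with $PR=O(Q_\epsilon(M)\log^2(Q_\epsilon(M)/\epsilon))$ succeeds. ∎

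### A.5 Proof of Lemma 4.4

Put $\lambda=2a\gamma$. Arrange $a$ units in order. Unit $i$ consists of a hub $H_i$, a second strategy $H_i'$, and a copy of $G$, in that order. The skew-symmetric matrix $Z$ is defined by the following wins, with all other entries zero.

- Within unit $i$, $H_i$ beats every strategy of the copy by $\lambda$, every strategy of the copy beats $H_i'$ by $\lambda$, and $H_i'$ beats $H_i$ by $\lambda$.
- Every strategy of unit $i$ beats each earlier hub by $\gamma/4$.

The matrix $Z$ is block-constant on a partition into $3a$ classes, so its rank is at most $3a$. Each within-unit block has Frobenius norm at most $2\lambda\sqrt{L+2}$. The part between units has Frobenius norm at most $(\gamma/4)a\sqrt{L+2}$. This gives the stated bounds on $Z$.

Let $z\ge0$ be supported on a proper initial segment of length $t$, and let unit $j$ contain strategy $t+1$. In unit $i$, write the weights as $(h_i,h_i',x_i)$ and put $\mu_i=\|x_i\|_1$. The within-unit payoffs of the three kinds of rows are

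$$\lambda(\mu_i-h_i'),\qquad \lambda(h_i-\mu_i),\qquad \lambda(h_i'-h_i)+(Gx_i)_b .$$

Let $E_i$ be their maximum. Skew-symmetry gives $\max_b(Gx_i)_b\ge0$, so each of the three weight differences is at most $E_i/\lambda$. Hence

$$h_i\le\mu_i+E_i/\lambda,\qquad h_i+h_i'+\mu_i\le3h_i+3E_i/\lambda. \tag{10}$$

The vector $x_j$ is supported on a proper initial segment of $G$. Adding the three payoffs, with the best $b$, gives $3E_j\ge\gamma\mu_j$. By (10), $E_j\ge\gamma h_j/4$.

The best row of unit $j$ has total payoff

$$E_j+\frac\gamma4\sum_{i<j}h_i\ \ge\ \frac\gamma4\sum_{i\le j}h_i. \tag{11}$$

The right side is exactly the payoff of every row in a later unit. Within unit $j$, the maximum is attained at an index at most $t+1$. Indeed, if the segment contains none of this unit, all its rows tie. If it contains only $H_j$, then $H_j'$ is best. Otherwise the ladder property of $G$ applies. Thus some global best response has index at most $t+1$.

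Let $g$ be the global best payoff against $z$. Other units lower any row's payoff by at most $\gamma\|z\|_1/4$, so $E_i\le g+\gamma\|z\|_1/4$. Summing the second inequality of (10) and using (11) gives

$$\|z\|_1\le\frac{12g}\gamma+\frac3{2\gamma}\left(g+\frac\gamma4\|z\|_1\right).$$

Therefore $g\ge\frac5{108}\gamma\|z\|_1\ge\frac{\gamma}{32}\|z\|_1$. ∎

### A.6 Proofs of Theorems 4.2 and 4.3

*From ladders to lower bounds.* Let $G$ be an $\epsilon$-ladder of size $L$ with $\|G\|_{\max}\le1/2$. Set $M_{ij}=G_{ij}+\xi(j-i)/L$, where $0<\xi<\epsilon/2$ is as small as we wish. Start both populations at strategy 1.

The matrix $M$ is skew-symmetric, and the perturbation strictly favors smaller indices. So every best response to a mixture of the first $t$ strategies has index at most $t+1$. After $T$ rounds, both populations lie among the first $T+1$ strategies. If $T+1<L$, every pair on them has gap at least $2\epsilon-2\xi>\epsilon$. At least $L-1$ rounds are therefore necessary.

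Both constructions below start from the $1\times1$ zero matrix, which is a $1$-ladder.

*Proof of Theorem 4.2.* Fix $X\ge4$. While the current size $L_{i-1}$ is below $X^2/4$, apply Lemma 4.4 with $a=\lceil X/\sqrt{L_{i-1}+2}\rceil$. Then $a\sqrt{L_{i-1}+2}\le2X$ and $L_i\ge X\sqrt{L_{i-1}}$. By induction $L_i\ge X^{2-2^{1-i}}$, so the process stops within $\lceil\log\log X\rceil$ stages.

The result has size at least $X^2/4$, norm at most $10X\sum_{i\ge0}32^{-i}\le11X$, and ladder parameter at least $(2\log X)^{-5}$. Rescaled to an $\epsilon$-ladder, it has norm at most $11\epsilon X(2\log X)^5$. If $\sigma/\epsilon$ exceeds a large absolute constant, we can keep this norm below $\sigma/2$ with

$$X=\Theta\big((\sigma/\epsilon)/\log^5(\sigma/\epsilon)\big).$$

Now stack $\max\{k,1\}$ copies, and let every strategy of a later copy beat every strategy of an earlier copy by $\epsilon$. The added matrix has rank at most $k$.

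The stack is again an $\epsilon$-ladder. Against a proper initial segment $z$, the best row of the first incomplete copy earns at least $\epsilon\|z\|_1$, while rows of later copies earn exactly $\epsilon\|z\|_1$. Its entries have magnitude at most $\max\{\epsilon,\sigma/2\}\le1/2$. Its $(k+1)$st singular value is at most $\sigma/2$, which leaves room for the perturbation. This proves the bound.

If $\sigma/\epsilon$ is bounded by that constant, use $\epsilon\operatorname{sign}(i-j)$ on $\max\{k,1\}$ strategies. The perturbed matrix has rank at most $k$, and the bound holds for small enough $c$. ∎

*Proof of Theorem 4.3.* The upper bound is Theorem 4.1. For the lower bound, let $d\ge1$ be the largest integer with $2^{d^2+12d+17}\le Q$. If there is none, the claim is trivial for large enough $C$.

Apply Lemma 4.4 $d$ times with $a=2^d$. The recurrence $L_i=a(L_{i-1}+2)$ gives $a^i\le L_i\le5a^i-4$. The final matrix is a sum $G=\sum_{i=1}^dZ_i$, where $Z_i$ consists of $a^{d-i}$ diagonal copies of the matrix added at stage $i$. Therefore

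$$\operatorname{rank}Z_i\le3a^{d-i+1},\qquad \|Z_i\|\le12a^{(i+1)/2}.$$

Given $j\ge1$, choose the least $i\ge0$ with $\sum_{l>i}\operatorname{rank}Z_l<j$. If $i=0$, then $\sigma_j(G)=0$. Otherwise $j\le6a^{d-i+1}$, and

$$\sigma_j(G)\le\sum_{l\le i}\|Z_l\|\le41a^{(i+1)/2}\le101a\sqrt{a^d/j}.$$

The matrix $32^d\epsilon G$ is an $\epsilon$-ladder. By the choice of $d$, its size is at most $Q/2$ and its $j$th singular value is at most $\frac12\epsilon\sqrt{Q/(2j)}$. For $j\le Q/2$, the definition of $Q$ gives $s_j\ge\epsilon\sqrt{Q/(2j)}$. So the ladder fits under the envelope, with room for the perturbation.

Its entries have magnitude at most $2\cdot64^d\epsilon$. This is at most $1/2$, because $6d+2\le8\sqrt{\log Q}\le\log(1/\epsilon)$. Finally, maximality of $d$ gives $\log Q<d^2+44d$. Hence $L_d\ge2^{d^2}\ge Q\,2^{-44\sqrt{\log Q}}$. ∎

### A.7 Proof of Theorem 4.5

For (i), apply Theorem 4.1 with rank parameter $2k$ and $\sigma=\epsilon$, so that $N=O(k\log^2(k/\epsilon))$. A submatrix with at most $N$ rows and columns is within Frobenius distance $N\eta_k(M)$ of a matrix of rank at most $k$. Its $(2k+1)$st singular value is thus at most $N\eta_k(M)/\sqrt{k+1}$. This is at most $\epsilon$ when $c$ is small enough.

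For (ii), identify $2^h$ strategies with the leaves of a complete binary tree. For each internal node $\nu$, let $l_\nu(i)$ and $r_\nu(i)$ indicate that leaf $i$ lies in its left or right subtree. Then

$$\operatorname{sign}(i-j)=\sum_\nu\big(r_\nu(i)l_\nu(j)-l_\nu(i)r_\nu(j)\big).$$

This expresses each entry as an inner product of two vectors of norm $\sqrt h$.

We use the lemma of Johnson & Lindenstrauss (1984) in its inner-product form. Given $n'\ge2$ vectors, $0<\delta<1$, and $k\ge C\delta^{-2}\log n'$, some linear map to $\mathbb R^k$ changes each inner product $\langle u,v\rangle$ among them by at most $\delta\|u\|\|v\|$.

Take $n'=2^{h+1}$ and $\delta=\sqrt{2Ch/k}$. We obtain a matrix of rank at most $k$ within entrywise distance $\delta h$ of the sign matrix. If $\delta\ge1$, the zero matrix achieves this. Scaling by $\epsilon$ and applying the first part of Section A.6, with $\xi$ small enough, completes the proof. ∎

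## Conclusion

Spectral error does not control the equilibrium set, but it does control the worst-case number of exact best responses that a population method needs. Rank enters linearly, and a residual $\sigma\le1$ multiplies the cost by $1+\sigma^2/\epsilon^2$, up to logarithmic factors. Entrywise error offers no such polynomial tradeoff much beyond $\epsilon/\sqrt k$. These results count oracle rounds in exact arithmetic. They make no claim about wall-clock time, noisy payoffs, or recovery of the whole equilibrium set.
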